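# Exact estimation of the generalized Mallows model from one identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main result of [Meilă et al., 2007] on the generalized Mallows model: (1) best-first search finds the maximum likelihood central ranking and parameters exactly, and is fast when the distribution is concentrated; (2) the model is jointly exponential and has a conjugate prior; (3) the pairwise preference frequencies are sufficient statistics. The proof rests on one identity: for a single observed ranking, the likelihood factors leaving any node of the search tree sum to one. This identity also replaces the original qualitative argument for tractability by explicit bounds.

## 1 Introduction

Suppose that $N$ judges each rank the same $n\ge2$ items. We want a central ranking that summarizes their answers, together with parameters that say how closely the judges follow it at each rank. The generalized Mallows model of [Fligner and Verducci, 1986] makes this a Maximum Likelihood (ML) problem, and [Meilă et al., 2007] solve it by searching the tree of prefixes of the central ranking.

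Their analysis imports the inversion code of a permutation, the product formula for the normalizing constant, the theory of the likelihood equation and the optimality of $A^*$. It adds an induction over ranks and a trace formula. Tractability is argued qualitatively, and integrability of the prior is asserted without proof.

We fix an observed ranking and sum over the *central* ranking instead. The search tree then becomes a probability tree, which gives the likelihood at once. For a sample of rankings, the arithmetic–geometric mean (AM–GM) inequality shows that each level of the tree has total weight at most one. Best-first search visits only heavy nodes, and there cannot be many of those.

Two details of the original need repair. With unknown parameters, the search cost must include the normalizing term (section 4.2). Also, the prior is improper for certain boundary hyperparameters (section 6). We give a counterexample in each case.

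## 2 Background: the model and the precedence matrix

Write $\pi(l)$ for the rank of item $l\in[n]$ under $\pi$, and $l\prec_\pi r$ if $\pi(l)<\pi(r)$. Put $V_j(\pi)=\#\{l>j: l\prec_\pi j\}$. The model with central ranking $\sigma$ and parameters $\theta\in[0,\infty)^{n-1}$ is

$$P_{\theta,\sigma}(\pi)=\frac{e^{-\sum_j\theta_jV_j(\pi\sigma^{-1})}}{\psi(\theta)},\qquad \psi(\theta)=\sum_\tau e^{-\sum_j\theta_jV_j(\tau)}, \tag{1}$$

where $\tau$ runs over all permutations. If $\sigma$ lists the items as $r_1,\dots,r_n$, then $\pi\sigma^{-1}(l)=\pi(r_l)$. So $V_j(\pi\sigma^{-1})$ counts the items of

$$S_j=[n]\setminus\{r_1,\dots,r_{j-1}\}$$

that precede $r_j$ in $\pi$.

Let $Q(\pi)_{lr}=1_{[l\prec_\pi r]}$. For a sample $\pi_1,\dots,\pi_N$, let $Q=\frac1N\sum_iQ(\pi_i)$. These matrices lie in the set $\mathcal Q$ of nonnegative matrices $M$ with zero diagonal and $M_{lr}+M_{rl}=1$ for $l\ne r$.

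## 3 The estimation problem

### 3.1 The tree and the theorem

The nodes of the search tree are the sequences $\rho=(r_1,\dots,r_m)$ of distinct items, with $0\le m\le n-1$. A child appends one item. A leaf has length $n-1$ and is identified with the ranking it determines.

For $M\in\mathcal Q$, $r\in S\subseteq[n]$ and $t\ge0$, define

$$v_M(r,S)=\sum_{l\in S}M_{lr},\qquad Z_k(t)=\sum_{a=0}^{k-1}e^{-ta},\qquad w_M(r,S;t)=\frac{e^{-t\,v_M(r,S)}}{Z_{|S|}(t)}\le1 .$$

The weight of a node is

$$W_M(\rho;\theta)=\prod_{j=1}^{m}w_M(r_j,S_j;\theta_j). \tag{2}$$

We treat two problems together: estimating $\sigma$ with $\theta$ known, and estimating $(\sigma,\theta)$ jointly. In either one, write the supremum of the likelihood as $K^{-N}$. Thus $K\ge1$ is the *perplexity* of the best fit.

**Theorem** (after [Meilă et al., 2007]).

**(a)** *The model (1) is an exponential family jointly in $(\sigma,\theta)$, and $Q$ is a sufficient statistic.*

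**(b)** *Whether $\theta$ is known or not, best-first search (Table 1) with any admissible heuristic computes an ML estimate from $Q$. It expands fewer than $n!$ nodes.*

**(c)** *If $K<2$, the search expands only the $n-1$ nodes of the greedy path. If $\theta$ is known, it never expands more than $(n-1)K$ nodes. For an independent sample of any size from a model (1) of entropy $H$, we have $K<2$ with probability at least $1-H/\ln2$. For fixed $n$, this bound tends to one as $\min_j\theta_j\to\infty$.*

**(d)** *For $\nu>0$ and $\Gamma\in\mathcal Q$, the prior proportional to $W_\Gamma(\sigma;\theta)^\nu$ is conjugate, with update*

$$(\nu,\Gamma)\ \longmapsto\ \Big(\nu+N,\ \frac{\nu\Gamma+NQ}{\nu+N}\Big).$$

*It is integrable if and only if all off-diagonal entries of $\Gamma$ are positive.*

The greedy path is the one that always appends the item $r$ minimizing $v_Q(r,S)$ over the set $S$ of remaining items.

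### 3.2 The identity

Fix one ranking $\pi$. The number $v_{Q(\pi)}(r,S)$ is the position of $r$ within $S$ according to $\pi$, counted from zero. As $r$ runs over $S$, it takes each value $0,\dots,|S|-1$ once. Therefore

$$\sum_{r\in S}w_{Q(\pi)}(r,S;t)=1. \tag{3}$$

**Proposition 1** *For every sample,*

$$\prod_{i=1}^NP_{\theta,\sigma}(\pi_i)=W_Q(\sigma;\theta)^N \tag{4}$$

*and*

$$\sum_{r\in S}w_Q(r,S;t)\le1. \tag{5}$$

**Proof.** Since $v_{Q(\pi)}(r_j,S_j)=V_j(\pi\sigma^{-1})$, the quantities $W_{Q(\pi)}(\sigma;\theta)$ and $P_{\theta,\sigma}(\pi)$ have the same numerator. Their denominators do not depend on $\sigma$. Both sum to one over $\sigma$: the first by (3), and the second because $\pi\sigma^{-1}$ runs over all permutations. Hence they are equal, and $\psi(\theta)=\prod_jZ_{n-j+1}(\theta_j)$.

Now $\ln w_M$ is affine in $M$, so $w_Q$ is the geometric mean of the $w_{Q(\pi_i)}$. Multiplying along a path gives (4). Bounding the geometric mean by the arithmetic mean and using (3) gives (5). □

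This proves **(a)**. The log-probability $\ln P_{\theta,\sigma}(\pi)$ is affine in the statistic $Q(\pi)$, with coefficients depending only on $(\sigma,\theta)$. The likelihood (4) depends on the sample only through $Q$.

## 4 Exact estimation by search

### 4.1 The algorithm

Give the edge that selects $r$ from $S$ the weight

$$\hat w(r,S)=\begin{cases}w_Q(r,S;\theta_{n-|S|+1})&\text{if $\theta$ is known,}\\[2pt] \max_{t\in[0,\infty]}w_Q(r,S;t)&\text{if $\theta$ is unknown.}\end{cases}$$

The value at $t=\infty$ is the limit, so the maximum exists by compactness. It is attained at infinity exactly when $v_Q(r,S)=0$, in which case no finite estimate of that parameter exists.

Let $\hat W(\rho)$ be the product of the edge weights from the root to $\rho$. Each $\theta_j$ occurs in only one factor of (2), so the factors can be maximized separately. By (4), the ML rankings are the leaves of largest weight, and this weight is $1/K$.

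A heuristic is a function $B\le1$ on nodes. It is *admissible* if $\hat W(\rho)B(\rho)\ge\hat W(\sigma)$ for every leaf $\sigma$ at or below $\rho$. For example, $B\equiv1$ is admissible because $\hat w\le1$.

**Table 1: Best-first search.**

> 1. Put the root in a queue.
> 2. Remove a node $\rho$ of largest priority $\hat W(\rho)B(\rho)$.
> 3. If $\rho$ is a leaf, output it and stop. If $\theta$ is unknown, also output the maximizing $t$ on each edge of its path.
> 4. Otherwise *expand* $\rho$ by inserting its children, and go to step 2.

**Proposition 2** *Every node removed from the queue satisfies $\hat W(\rho)\ge1/K$.*

**Proof.** Fix an optimal leaf. Until the search stops, the queue contains that leaf or one of its ancestors, whose priority is at least $1/K$. So the node removed has $\hat W(\rho)\ge\hat W(\rho)B(\rho)\ge1/K$. □

In particular, the leaf that is output is optimal. The tree has $n!\sum_{k=2}^n1/k!<n!$ internal nodes, which proves **(b)**.

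### 4.2 Relation to the original search

For known $\theta$, algorithm SEARCHPI of [Meilă et al., 2007] orders nodes by $C(\rho)+A(\rho)$. Here $C(\rho)=\sum_{j\le m}\theta_jv_Q(r_j,S_j)$, and $A\ge0$ is a lower bound on the remaining cost. The heuristic $B(\rho)=e^{-A(\rho)}/\prod_{j>m}Z_{n-j+1}(\theta_j)$ is admissible and gives $-\ln(\hat WB)=C+A+\ln\psi(\theta)$. Thus SEARCHPI is an instance of Table 1.

For unknown $\theta$, the printed algorithm keeps the cost $C$ and omits the terms $\ln Z_{n-j+1}(\theta_j)$, which now depend on the branch. These terms are necessary. Take $n=2$, with three of four judges ranking item 1 first. The centre $(1,2)$ has $\theta_1=\ln3$ and weight $3^{3/4}/4>1/2$. The centre $(2,1)$ has $\theta_1=0$ and weight $1/2$, yet its cost $C=0$ is smaller.

## 5 Computational cost

### 5.1 Counting the expanded nodes

We now prove **(c)** by combining (5) with Proposition 2.

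**Known $\theta$.** By (5), the weights on each level of the tree sum to at most one. At most $K$ of them can be $1/K$ or larger. Hence at most $(n-1)K$ nodes are expanded.

**The greedy case.** Suppose that $v_Q(r',S)\le v_Q(r,S)$ for two different items $r,r'\in S$. For every $t$, (5) gives

$$2w_Q(r,S;t)\le w_Q(r,S;t)+w_Q(r',S;t)\le1 .$$

So $\hat w(r,S)\le1/2$ unless $r$ is the unique greedy choice, whether or not $\theta$ is known. If $K<2$, every removed node has weight above $1/2$ and therefore lies on the greedy path.

**Concentrated distributions.** Let the sample come from $P=P_{\theta,\sigma}$, with entropy $H=-\sum_\pi P(\pi)\ln P(\pi)$. The best fit is at least as likely as the truth, so

$$0\le\ln K\le-\frac1N\sum_i\ln P(\pi_i). \tag{6}$$

The right side has mean $H$, and Markov's inequality gives $\Pr[K\ge2]\le H/\ln2$. Only $\pi=\sigma$ has all $V_j(\pi\sigma^{-1})=0$. Hence $P$ tends to a point mass as $\min_j\theta_j\to\infty$, and $H\to0$. This proves (c). □

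Two other forms of concentration follow just as quickly. First, (6) and the strong law of large numbers give $\limsup_{N\to\infty}K\le e^H$ almost surely. Second, large *estimated* parameters force the greedy case for any sample. At a joint ML estimate $(\hat\sigma,\hat\theta)$ we have

$$K^{-2}\ \ge\ W_Q(\hat\sigma;\hat\theta/2)^2\ =\ K^{-1}\,\psi(\hat\theta)/\psi(\hat\theta/2)^2 .$$

So $K\le\psi(\hat\theta/2)^2$, which tends to one as $\min_j\hat\theta_j\to\infty$.

### 5.2 Work per node

The column sums are updated by $v_Q(l,S\setminus\{r\})=v_Q(l,S)-Q_{rl}$. Creating a child therefore takes a constant number of operations and one queue insertion. With unknown $\theta$, it also takes one maximization of a log-concave function of $t$. As in the original analysis, this scalar maximization counts as a primitive operation.

### 5.3 A refinement for unknown $\theta$

This subsection goes beyond the theorem and is not used in its proof. It gives a bound polynomial in $n$ and $K$ for the joint problem too.

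The weight of an edge depends on the earlier items only through their set $T$. We can therefore merge prefixes with the same set and give the edge $T\to T\cup\{r\}$ the length $-\ln\hat w(r,[n]\setminus T)\ge0$. An ML ranking is a shortest path from $\emptyset$ to a set of size $n-1$. Dijkstra's algorithm finds such a path. It expands each set at most once, and only sets at distance at most $\ln K$ from $\emptyset$.

**Proposition 3** *The merged search expands at most $\min\{2^n,\ 2(n-1)K^2\}$ sets.*

**Proof.** Let $F_M(T)$ be the supremum of $W_M(\rho;\theta)^2$ over $\theta$ and over orderings $\rho$ of $T$. An expanded set has $F_Q(T)\ge K^{-2}$, so it suffices to show that $\sum_{|T|=m}F_Q(T)\le2$ for each $m$. By AM–GM, $F_Q\le\frac1N\sum_iF_{Q(\pi_i)}$. We may thus assume $Q=Q(\pi)$.

Now $v=v_Q(r,S)$ is an integer below $|S|$. Hence $Z_{|S|}(t)\ge(1+v)e^{-tv}$, that is, $w_Q(r,S;t)\le1/(1+v)$. For $r\in T$, let $\lambda_r$ count the items outside $T$ that precede $r$ in $\pi$. These items all remain when $r$ is selected, so

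$$F_Q(T)\le\prod_{r\in T}(1+\lambda_r)^{-2}.$$

If $r$ is the $i$-th item of $T$ in the order $\pi$, then $\pi(r)=i+\lambda_r$, and $\lambda_r$ is nondecreasing in $i$. So, given $m$, the multiset of nonzero $\lambda_r$ determines $T$. Summing over all finite multisets of positive integers,

$$\sum_{|T|=m}F_Q(T)\le\prod_{a\ge2}\big(1+a^{-2}+a^{-4}+\cdots\big)=\prod_{a\ge2}\frac{a^2}{(a-1)(a+1)}=2.\qquad\square$$

## 6 The conjugate prior

It remains to prove **(d)**. By (4), and because $\ln W_M$ is affine in $M$, the prior times the likelihood is

$$W_\Gamma^{\,\nu}\,W_Q^{\,N}=W_{\Gamma'}^{\,\nu+N},\qquad\Gamma'=\frac{\nu\Gamma+NQ}{\nu+N}\in\mathcal Q. \tag{7}$$

Since $1\le Z_k\le k$, the integral $\int_0^\infty w_\Gamma(r,S;t)^\nu\,dt$ is finite exactly when $v_\Gamma(r,S)>0$. The total mass of the prior is a finite sum of products of these positive integrals, and every pair $r\in S$ with $|S|\ge2$ occurs in some product. If all off-diagonal entries of $\Gamma$ are positive, every integral is finite. If $\Gamma_{lr}=0$ for some $l\ne r$, the integral for $r$ and $S=\{l,r\}$ diverges. This completes the proof of the theorem. □

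This is the same prior as in Proposition 2 of [Meilă et al., 2007]. The trace in their exponent expands to $\sum_j\theta_j\sum_{a>j}\Gamma_{r_ar_j}=\sum_j\theta_jv_\Gamma(r_j,S_j)$. Integrability is asserted there for all $\Gamma\in\mathcal Q$, but the positivity condition cannot be dropped. For $n=2$, $\Gamma=Q(\mathrm{id})$ and $\sigma=\mathrm{id}$, the density is $(1+e^{-\theta_1})^{-\nu}$, which tends to one.

Identity (7) holds for every $\Gamma\in\mathcal Q$, and remains valid if both sides are multiplied by a fixed base density $h(\sigma,\theta)$. The proof of (b) works for the weights of any $M\in\mathcal Q$, with $1/K$ read as the largest leaf weight. Running the search on $\Gamma'$ therefore gives the maximum a posteriori estimate under the prior in (d).

## 7 Related work and discussion

The theorem is due to [Meilă et al., 2007], apart from the explicit bounds in (c) and the integrability criterion in (d). The prefix tree, the column sums and their update are theirs. So is the linearity in $Q$ behind sufficiency and conjugacy, which (2) and (7) express without matrix products. We claim no priority for the two repairs. A stronger heuristic for the joint search is developed in [Mandhani and Meilă, 2009].

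Identity (3) is the multistage construction of [Fligner and Verducci, 1988], with the observation and the centre exchanged. This exchange, and summation over the centre for a single observation, appear in [Meilă and Chen, 2010] in the context of Gibbs sampling. Bounding expansions by depth divided by probability is the idea of Levin search; see Theorem 3 of [Orseau et al., 2018]. In section 5.3, merging prefixes is the subset dynamic program of [Held and Karp, 1962], and counting sets through integer partitions follows the treatment of tournament cuts in [Fomin and Pilipczuk, 2013].

The step that is new, to our knowledge, is to use (3) and its averaged form (5) as the basis of the whole analysis. The normalizing constant and the running time then come from the same fact. The proof of the theorem needs no inversion code, likelihood equation or trace formula, and no separate treatment of particular heuristics. Its only outside tools are the AM–GM and Markov inequalities.

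The original paper does not quantify concentration. Its one definite claim is that suitably large parameters make the search follow the greedy path, and section 5.1 proves this. Our bounds measure concentration by the perplexity of the whole ranking, so they grow exponentially with $n$ if the $\theta_j$ are held at a fixed value. For that regime, with a common parameter, see the different algorithm of [Braverman and Mossel, 2009].
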